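# Convergence Rates of Completely Greedy Thompson Sampling in Markov Decision Processes: A Dichotomy and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling that redraws the model at every step and never forces exploration. The setting is a finite, communicating, discounted MDP with a unique optimal policy, Gaussian rewards with unknown means, and independent priors (Gaussian for the rewards and, for example, Dirichlet for the transitions). Almost surely, the posterior converges at rate $(\log t)^{-1/2}$, up to a factor $\sqrt{\log\log t}$. The number of suboptimal actions is almost surely of order $\log T$ if the optimal policy leaves no state with two or more actions transient. Otherwise it exceeds a power of $T$ infinitely often, and for all large $T$ if the optimal policy has one recurrent class. No non-increasing schedule of forced exploration prevents this, while keeping the previous draw with a fixed probability in $(0,1)$ does. For episodic tasks on a known tree with a choice at every stage, a backward recursion gives the exact exponents of the regret and of all visit counts. We also give an episodic task, not a tree, whose regret exponent is random.

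## 1 Introduction

A learner in a Markov decision process (MDP) often wants both to act well and to learn the model. Li and Laber (2019) studied the two goals together. They derived posterior convergence rates under a coverage condition on the policy. They then bounded the number of suboptimal actions of an $\epsilon$-greedy Thompson sampler, whose forced random actions supply the coverage. They left open what happens for the *completely greedy* algorithm, which draws a model from the posterior at each step and takes the action that is optimal for it. This is the most direct extension of the rule of Thompson (1933) to MDPs.

Most guarantees for posterior sampling in MDPs concern algorithms that keep one draw for an episode, a cycle or an effective horizon (Osband et al., 2013; Gopalan and Mannor, 2015; Leike et al., 2016; Goo and Hong, 2026). Results for redrawing at every step rely on ergodicity or informativeness conditions (Ortega and Braun, 2010; Kim, 2017; Gimelfarb and Kim, 2023; Adelman et al., 2024). Russo et al. (2018) show by example that redrawing at every step can be very slow to find a distant reward. These works do not determine the long-run behavior of the algorithm in a given MDP without such conditions.

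We answer this question for finite communicating MDPs with a unique optimal policy, unknown Gaussian rewards and independent priors. The algorithm always learns the model. Its regret is logarithmic exactly when every state that offers a choice is recurrent under the optimal policy. In the other case, polynomial regret persists after the posterior has concentrated on the optimal policy. For example, one two-stage problem has regret $T^{1/5+o(1)}$ almost surely. We compute the exponent on decision trees and show that beyond trees it need not be deterministic.

The proofs use the explore-or-exploit argument of Kearns and Singh (2002) and posterior large deviations under adaptive sampling, as in Russo (2016). We also use martingale properties of posterior odds, which Liu and Li (2016) exploited for bandits. Here they show that the law of the sampled policy changes appreciably only $O(\log T)$ times.

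Section 2 gives the model and the posterior convergence rate. Section 3 gives the regret dichotomy. Section 4 gives the exact exponents on trees, and Section 5 works out two examples. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Posterior Convergence Rates without Forced Exploration

Let $\mathcal S$ be a finite state space, $\mathcal A(s)$ the finite action set at $s$, and $\mathcal E$ the set of pairs $e=(s,a)$. Playing $e$ produces a $N(r_e,1)$ reward and, independently, a next state with law $p_e$. The parameter is $\theta=(\theta_e)_{e\in\mathcal E}$, where $\theta_e=(r_e,p_e)$. The true parameter $\theta_0$ has components $\theta_{0e}=(r^0_e,p^0_e)$. We put
$$\|\theta_e-\theta_e'\|=\max\{|r_e-r_e'|,\|p_e-p_e'\|_1\},\qquad \|\theta-\theta'\|=\max_e\|\theta_e-\theta_e'\|.$$

Let $\Pi$ be the set of deterministic stationary policies, and let $V_\theta(s,\pi)$ be the value of $\pi$ with discount factor $\gamma\in(0,1)$. Let $\pi_\theta\in\Pi$ be optimal at all states, with ties broken by a fixed order, and write $\pi_0=\pi_{\theta_0}$. A *decision state* is a state with at least two actions, and $D$ is the number of decision states. Reachability always refers to the true transitions, whose smallest positive entry is $p_*$.

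**Assumption 2.1.** *Every state can be reached from every other state under some policy, $D\ge1$, and $\pi_0$ is the only optimal policy for $\theta_0$.*

**Assumption 2.2.** *Under the prior $P_0$, all the $r_e$ and $p_e$ are independent and $r_e\sim N(0,1)$. There is $k_0$ such that $P_0(p_e\ge(1-x)p^0_e)\ge x^{k_0}$ for all $e$ and all $x\in(0,1/2]$, where the inequality between vectors is coordinatewise.*

Uniqueness of $\pi_0$ is the gap condition of Li and Laber. The condition on $p_e$ holds for every Dirichlet prior on a set of states containing the support of $p_e^0$. It also holds when $p_e$ is known.

Let $P_t$ be the posterior at time $t$. Let $N_t(e)$ be the number of plays of $e$ before $t$, and put $N_t(s)=\sum_aN_t(s,a)$. Then $P_t=\bigotimes_eP_{e,N_t(e)}$, where $P_{e,n}$ is the posterior of $\theta_e$ given the first $n$ outcomes of $e$.

> **Algorithm 1: Completely greedy Thompson sampling.** For $t=0,1,2,\dots$
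> 1. Draw $\theta\sim P_t$.
> 2. Play $A_t=\pi_\theta(S_t)$.
> 3. Observe the reward and $S_{t+1}$, and update the posterior.

Almost sure statements refer to the law under $\theta_0$. The positive constants $c$ and $C$ are deterministic. They may depend on the MDP and the prior, and may change from line to line.

Let $\Lambda_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$ at time $t$, and let $Z_t=\int\Lambda_t\,dP_0$.

**Lemma 2.1.** *Under Assumption 2.2, $Z_t\ge(t+2)^{-C}$ for all $t$. Almost surely, for all $e$, all large $n$ and all $x>0$,*
$$P_{e,n}(\|\theta_e-\theta_{0e}\|>x)\le n^C\exp(-nx^2/8).$$

The next lemma replaces a coverage assumption.

**Lemma 2.2.** *Suppose Assumptions 2.1 and 2.2 hold. Suppose that at every step after some fixed time the learner follows a fresh posterior draw with conditional probability at least $q_0>0$. Then almost surely, for all large $t$,*
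$$\min_eN_t(e)\ge c\log t,\qquad P_t(\pi_\theta\ne\pi_0)\le t^{-c}.\tag{1}$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 almost surely satisfies (1) and $\min_eN_t(e)\le C\log t$ for all large $t$. Moreover, almost surely,*
$$P_t\Big(\|\theta-\theta_0\|>C\sqrt{\log\log t/\log t}\Big)\to0,$$
*and $P_t(\|\theta-\theta_0\|\le\epsilon_t)\to0$ whenever $\epsilon_t\sqrt{\log t}\to0$.*

Thus the posterior identifies the optimal policy at a polynomial rate and the whole model at a logarithmic rate.

## 3 Regret of Completely Greedy Thompson Sampling

A *mistake* is a step with $A_t\ne\pi_0(S_t)$. Let $M_T$ be the number of mistakes before time $T$. This is the regret measure of Li and Laber. It is within constant factors of the sum of the optimality gaps of the actions played. The words *recurrent* and *transient* refer to the true Markov chain under $\pi_0$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the following hold almost surely for Algorithm 1.*

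*(i) If every decision state is recurrent, then $c\log T\le M_T\le C\log T$ for all large $T$.*

*(ii) If some decision state is transient, then $M_T\ge T^c$ for infinitely many $T$. If in addition $\pi_0$ has only one recurrent class, this holds for all large $T$.*

*(iii) In every case, $M_T\le CT^{1-1/D}(\log T)^{1/D}$ for all large $T$.*

The reason for (ii) is as follows. To rule out a suboptimal action at a transient state, the learner needs one mistake to get there and another to try the action. The two mistakes come from separate draws, and each has polynomially small probability. Almost all of these trips are therefore wasted. At a recurrent state the learner can wait for the second draw at no cost.

Two modifications show that the loss comes from redrawing at every step.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) Modify Algorithm 1 to play a uniformly random action with probability $\delta_t$, where $(\delta_t)$ is any deterministic non-increasing sequence. If some decision state is transient, then almost surely $M_T\ge T^c$ for infinitely many $T$.*

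*(ii) Modify Algorithm 1 to keep the previous draw with a fixed probability $h\in(0,1)$ at each step. Then almost surely $M_T\le C_h\log T$ for all large $T$, whether or not there are transient decision states.*

The algorithm in (i) is that of Li and Laber. The statement does not contradict their bound, which presupposes a polynomial posterior convergence rate. The random redrawing in (ii) is due to Xu et al. (2024), who analyzed its Bayesian regret.

## 4 Exact Exponents in Episodic Tasks

In an *episodic task* the states are divided into levels $1,\dots,H$, and level 1 consists of one state $o$. Pairs at level $h<H$ lead to level $h+1$, and pairs at level $H$ lead back to $o$. The successors of each pair are known, meaning that the prior of $p_e$ is carried by distributions on the support of $p_e^0$. Define
$$J_\theta(e)=r_e+\gamma\sum_{s'}p_e(s')J_\theta(s'),\qquad J_\theta(s)=\max_aJ_\theta(s,a),$$
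where the sum is omitted at level $H$. All episodes have the same length, so $\pi_\theta(s)$ maximizes $J_\theta(s,\cdot)$. For $e=(s,a)$ let $\Delta_e=J_{\theta_0}(s)-J_{\theta_0}(e)$.

**Assumption 4.1.** *The task is episodic, and each state other than $o$ is a successor of exactly one pair. Each suboptimal pair above level $H$ has a decision state below it.*

This covers multistage treatment problems in which the state is the patient's history and there is a choice at every stage.

Call a suboptimal pair at level $H$ a *leaf*. For a vector $z$ indexed by leaves, let $\theta_0+z$ be obtained by adding $z_\ell$ to each $r^0_\ell$. Set $\kappa_e=0$ for optimal pairs. For a suboptimal pair $e=(s,a)$ above level $H$, define by backward induction
$$\kappa_e=\min\Big\{\sum_{\ell\text{ below }e}\beta(e,\ell)\frac{z_\ell^2}{\Delta_\ell^2}\;:\;J_{\theta_0+z}(e)\ge J_{\theta_0}(s)\Big\}.\tag{2}$$
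Here $\beta(e,\ell)$ is the product of $(1+\kappa_{e'})^{-1}$ over the pairs $e'$ strictly between $e$ and $\ell$. Let $\alpha(s)$ be the product of $(1+\kappa_{e'})^{-1}$ over the pairs on the path from $o$ to $s$.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 4.1, Algorithm 1 almost surely satisfies, for every pair $e=(s,a)$,*
$$\frac{\log N_t(e)}{\log t}\to\frac{\alpha(s)}{1+\kappa_e}\ \text{ if $e$ is not a leaf},\qquad \frac{N_t(e)}{\log t}\to\frac{2\alpha(s)}{\Delta_e^2}\ \text{ if $e$ is a leaf}.$$
*Consequently $M_T=T^{\rho+o(1)}$, where $\rho$ is the maximum of $\alpha(s)/(1+\kappa_e)$ over the suboptimal pairs above level $H$, and $\rho=0$ if there are none.*

The posterior standard deviation of $r_e$ is $(N_t(e)+1)^{-1/2}$. The theorem therefore gives its rate of decay for every pair. The rates are the same for all transition priors allowed by the assumptions.

## 5 Examples

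Both examples are episodic tasks with known transitions and unknown rewards. A *cost* $d$ at level $h$ means a mean reward of $-\gamma^{H-h}d$. Values at level $h$ are quoted in units of $\gamma^{H-h}$, which removes $\gamma$ from the formulas. The action *stop* has cost 0. It leads to the end of the episode through its own line of single-action states of cost 0.

### 5.1 Chain Example

There are decision states $s_1=o,s_2,\dots,s_H$, with $H\ge2$. At $s_h$ the learner can stop, or pay $d_h>0$ and continue. Stopping is always optimal. Put
$$w_h=(d_h+\dots+d_H)^2,\qquad W_h=w_h+\dots+w_H.$$
Continuing at $s_h$ becomes optimal when the reward of the single leaf is raised by $\sqrt{w_h}$. Backward induction in (2) gives $\kappa_h=w_h/W_{h+1}$ for $h<H$. Hence, almost surely,
$$M_T=T^{\,1-w_1/W_1+o(1)},\qquad N_T(\text{leaf})\sim\frac{2\log T}{W_1}.\tag{3}$$

For $H=2$ and $d_1=d_2$ the exponent is $1/5$. Every sequence $w_1>\dots>w_H>0$ can occur, so the exponent takes every value in $(0,1-1/H)$. Since $D=H$, the exponent in Theorem 3.1(iii) cannot be lowered.

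### 5.2 Two-Branch Example

Let $H=4$. For $k=1,2$, the state $v_k$ at level 3 is the root of its own copy of the two-level chain with $(d_1,d_2)=(0.01,1)$. The first two levels are given below. The states $o$, $u_1$ and $u_2$ also have a stop action.

| Level | State | Action | Cost | Next state |
|---|---|---|---|---|
| 1 | $o$ | $m_k$ | $(1-\varepsilon)a_k$ | $u_k$ with probability $1-\varepsilon$, otherwise $f_{3-k}$ |
| 2 | $u_k$ | $g_k$ | $b$ | $v_k$ |
| 2 | $f_k$ | the only action | 0 | $v_k$ |

For $x>0$ let $\lambda(x)=(x+1.01)^2/(1.01^2+1)$, so that $1/2<\lambda(0+)<0.51$. Define $b,a_1,a_2>0$ by
$$\lambda(b)=B:=0.51,\qquad\lambda(b+a_1)=A_1:=1.2,\qquad\lambda(b+a_2)=A_2:=1.25.$$

**Theorem 5.1.** *For sufficiently small $\varepsilon>0$, under Algorithm 1 each of the events*
$$M_T=T^{151/271+o(1)}\qquad\text{and}\qquad M_T=T^{151/276+o(1)}$$
*has positive probability.*

Trips into one branch supply data about the other, which then looks attractive less often. Either branch can therefore take a permanent lead, as in urn models with reinforcement (Pemantle, 2007). No deterministic formula for the exponent can hold in all MDPs.

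## 6 Discussion

In the model studied here, completely greedy Thompson sampling learns without forced exploration. Whether its regret is logarithmic depends only on which decision states are recurrent under the optimal policy.

The results are almost sure statements for a fixed finite MDP. They give no upper bound on the expected regret. Lemma 2.2 uses the fact that the prior allows any reward to be large. With known rewards, as in the basic model of Li and Laber, some actions may never be played, and our theorems do not apply. When $\pi_0$ has several recurrent classes, the polynomial lower bound is proved only along a subsequence. Classifying the possible exponents beyond trees remains open.

## References

Adelman, D., Keceli, C., and Olivares Nadal, A. V. (2024). Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253.

Dembo, A., and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.

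Gimelfarb, M., and Kim, M. J. (2023). Thompson sampling for parameterized Markov decision processes with uninformative actions. arXiv:2305.07844.

Goo, T., and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Gopalan, A., and Mannor, S. (2015). Thompson sampling for learning parameterized Markov decision processes. *COLT*.

Kearns, M., and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

Kim, M. J. (2017). Thompson sampling for stochastic control: the finite parameter case. *IEEE Transactions on Automatic Control* 62.

Leike, J., Lattimore, T., Orseau, L., and Hutter, M. (2016). Thompson sampling is asymptotically optimal in general environments. arXiv:1602.07905.

Li, Z., and Laber, E. (2019). Convergence rates of posterior distributions in Markov decision process. arXiv:1907.09083.

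Liu, C.-Y., and Li, L. (2016). On the prior sensitivity of Thompson sampling. *ALT*. arXiv:1506.03378.

Ortega, P. A., and Braun, D. A. (2010). A minimum relative entropy principle for learning and acting. *Journal of Artificial Intelligence Research* 38.

Osband, I., Russo, D., and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NIPS*.

Pemantle, R. (2007). A survey of random processes with reinforcement. *Probability Surveys* 4.

Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*.

Russo, D., Van Roy, B., Kazerouni, A., Osband, I., and Wen, Z. (2018). A tutorial on Thompson sampling. arXiv:1707.02038.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

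Xu, W., Dong, S., and Van Roy, B. (2024). Posterior sampling for continuing environments. *Reinforcement Learning Conference*. arXiv:2211.15931.

## Appendix

We give each pair an independent i.i.d. sequence of outcomes and reveal the $n$th outcome at its $n$th play. Thus $P_{e,n}$ is defined for all $n$.

Two facts are used throughout. Consider adapted events with conditional probabilities $q_1,q_2,\dots$. Let $X_n$ count how many of the first $n$ occur, and let $\Sigma_n=q_1+\dots+q_n$.

**(L)** Almost surely, $X_n$ is bounded if $\Sigma_\infty<\infty$, and $X_n\sim\Sigma_n$ otherwise. This is Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15).

**(M)** The processes $\exp(\Sigma_n/2-X_n)$ and $\exp(X_n-2\Sigma_n)$ are supermartingales. Hence, with probability at least $1-2T^{-2}$, for all $n$,
$$\Sigma_n\le2X_n+4\log T,\qquad X_n\le2\Sigma_n+2\log T.$$

For each $T$ we apply (M) to a bounded number of sequences. Its conclusions therefore hold almost surely for all large $T$. When the event attached to time $t$ is decided within $|\mathcal S|$ steps, we apply (M) separately to each residue class of $t$ modulo $|\mathcal S|$.

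### A. Proofs for Section 2

**Proof of Lemma 2.1.** The integral $Z_t$ is a product of one reward factor and one transition factor for each pair. Consider a pair with $n$ observations.

On $\{p\ge(1-\frac1{n+2})p^0_e\}$ the transition likelihood ratio is at least $\exp(-1)$. So the transition factor is at least $c(n+2)^{-k_0}$. The reward likelihood ratio at $r_e^0+u$ is $\exp(uW-nu^2/2)$, where $W$ is the sum of the noise terms. Integrating over $|u|\le(n+2)^{-1/2}$ with $uW\ge0$ gives at least $c(n+2)^{-1/2}$. This proves the first claim.

The posterior of $r_e$ is $N(\hat r,1/(n+1))$. Let $\hat p$ be the empirical transition law. Gaussian tails, the method of types and Borel–Cantelli give, almost surely for large $n$,
$$n(\hat r-r^0_e)^2\le C\log n,\qquad n\,\mathrm{KL}(\hat p\,\|\,p_e^0)\le C\log n.$$
By Pinsker's inequality, both estimation errors are at most $C\sqrt{\log n/n}$.

Suppose $x$ is at least twice this bound and $\|p-p_e^0\|_1>x$. The likelihood ratio at $p$ is
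$$\exp\{n\,\mathrm{KL}(\hat p\|p^0_e)-n\,\mathrm{KL}(\hat p\|p)\}\le n^C\exp(-nx^2/8).$$
Divide by the transition factor and add the Gaussian tail $2\exp(-nx^2/8)$. For smaller $x$ the claim is trivial after enlarging $C$. ∎

**Proof of Lemma 2.2.** Fix $e$ and let $\bar v=\max_{e'}|r^0_{e'}|/(1-\gamma)$. Let $\theta^e$ be $\theta_0$ with $r_e$ raised by $L$. By communication, the optimal value under $\theta^e$ is at least $L(\gamma p_*)^{|\mathcal S|}-\bar v$ at every state. Choose $L\ge1$ so that this is at least $\bar v+2$, and choose $k\ge1$ with $L\gamma^k\le1-\gamma$.

Let $\mathcal A^e(s)$ be the set of optimal actions under $\theta^e$. Any strategy using only these actions is optimal for $\theta^e$. If it plays $e$ in the first $k$ steps with probability $y$, its value is at most $\bar v+L(y+\gamma^k)/(1-\gamma)$. Hence
$$y\ge\eta:=(1-\gamma)/L.\tag{4}$$

By continuity of the optimal Q-function, there is $x\in(0,1)$ such that $\pi_\theta(s)\in\mathcal A^e(s)$ for all $s$ whenever $\|\theta-\theta^e\|\le x$. The posterior mass of this ball is a product over coordinates. Each factor other than that of $r_e$ is positive for every sample size, and it tends to one by Lemma 2.1. The factor of $r_e$ is positive and is at least $\exp(-L^2n)$ for large sample size $n$. So there is a random $w>0$ such that, for all $t$,
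$$P_t(\|\theta-\theta^e\|\le x)\ge w\exp(-L^2N_t(e)).\tag{5}$$

Put $q=T^{-1/(2k)}$ and divide $[T/2,T)$ into blocks of length $k$. Say that a block *succeeds* if $e$ is played in it, or if at one of its steps the conditional probability of an action in $\mathcal A^e(S_t)$ is below $q$.

Let $y_j(s)$ be the least probability of playing $e$ within $j$ steps from $s$ using only actions in $\mathcal A^e$. By induction on $j$, a block with $j$ steps left succeeds with conditional probability at least $q^jy_j(S_t)$. By (4), each block succeeds with conditional probability at least $\eta T^{-1/2}$. By (M), at least $c\sqrt T$ blocks succeed for all large $T$.

Suppose $N_T(e)\le(\log T)/(4kL^2)$. By (5), the conditional probability of an action in $\mathcal A^e(S_t)$ is at least $q_0wT^{-1/(4k)}>q$ throughout $[T/2,T)$, for large $T$. Then $e$ is played at least $c\sqrt T$ times, a contradiction. This proves the first part of (1). The second follows from Lemma 2.1, because $\pi_\theta=\pi_0$ in a neighborhood of $\theta_0$. ∎

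**Proof of Theorem 2.1.** Lemma 2.2 gives (1). The conditional probability of a mistake tends to zero, so (L) gives $N_t(s,\pi_0(s))\sim N_t(s)$. By the law of large numbers, almost surely for large $t$,
$$N_t(s,\pi_0(s))\ge\tfrac12p_*N_t(e)\quad\text{whenever }p^0_e(s)>0.\tag{6}$$

Let $m(t)$ be the smallest count of a suboptimal pair. Every state can be reached by playing some suboptimal pair and then following $\pi_0$. To see this, take a path to it that starts with a suboptimal pair, and keep the part from the last suboptimal pair on. By (6), $\min_eN_t(e)\ge c\,m(t)$.

For a large constant $C$, Lemma 2.1 now bounds the mistake probability by $t^{-2}$ at large times with $m(t)\ge C\log t$. By (L), only finitely many mistakes occur at such times. Since $m$ grows only through mistakes, $m(t)\le C\log t+O(1)$.

The first convergence statement follows from (1) and Lemma 2.1. For the second, some $r_e$ has a Gaussian posterior with variance at least $1/(C\log t+1)$. This posterior gives mass $O(\epsilon_t\sqrt{\log t})$ to any interval of length $2\epsilon_t$. ∎

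### B. Proofs for Section 3

Write $\varphi_t(\pi)=P_t(\pi_\theta=\pi)$. By Lemmas 2.1 and 2.2 there is a constant $L_0$ such that, almost surely for large $T$, $P_t(\max_e|r_e|>L_0)\le T^{-3}$ for all $t\ge\sqrt T$.

**Lemma B.1.** *There is $x_0>0$ with the following property. Let $\max_e|r_e|\le L_0$ and $\pi=\pi_\theta$. Suppose $\|\theta_e-\theta_{0e}\|\le x_0$ for every pair $e$ that $\pi$ or $\pi_0$ can reach from $s$. Then $\pi$ agrees with $\pi_0$ at every state that $\pi$ can reach from $s$, including $s$.*

*Proof.* For $\pi'\in\{\pi,\pi_0\}$, the difference $V_\theta(s,\pi')-V_{\theta_0}(s,\pi')$ is the expected discounted sum, under $p^0$ and $\pi'$, of
$$r_e-r_e^0+\gamma(p_e-p_e^0)\cdot V_\theta(\cdot,\pi').$$
So its absolute value is at most $x_0(1+L_0)/(1-\gamma)^2$. Choose $x_0$ to make this less than half of the smallest positive number of the form $V_{\theta_0}(s',\pi_0)-V_{\theta_0}(s',\pi'')$. Optimality of $\pi$ for $\theta$ then forces $V_{\theta_0}(s,\pi)=V_{\theta_0}(s,\pi_0)$. Every suboptimal action has a positive gap, so $\pi$ reaches none from $s$. ∎

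Fix a large $T$. Call a pair *new* at time $t$ if $N_t(e)<C_0\log T$. Call $t\in[\sqrt T,T)$ *regular* if the following hold.

- (R1) $\varphi_t(\pi_0)\ge1/2$.
- (R2) With $P_t$-probability at least $1-T^{-2}$, we have $\max_e|r_e|\le L_0$, and $\|\theta_e-\theta_{0e}\|\le x_0$ for all pairs that are not new.
- (R3) The inequalities (6) hold.

Let $\zeta$ be the first time in $[\sqrt T,T)$ that is not regular, or $T$ if there is none. If $C_0$ is large enough, Lemma 2.1, (1) and (6) show that almost surely $\zeta=T$ for all large $T$. At a regular time, Lemma B.1 gives
$$\varphi_t(\pi)>T^{-2}\text{ and }\pi(s)\ne\pi_0(s)\ \Longrightarrow\ \pi\text{ or }\pi_0\text{ can reach a new pair from }s.\tag{7}$$

Choose a constant $K$ with $Z_t\ge T^{4-K}$ for all $t\le T$. For each $\pi\in\Pi$ put
$$Y_t(\pi)=T^{-K}+\int1\{\pi_\theta=\pi\}\Lambda_t(\theta)\,dP_0(\theta).$$
This is a positive supermartingale. Let $\tau^\pi_0=0$, and let $\tau^\pi_{j+1}$ be the first $t>\tau_j^\pi$ with $Y_t(\pi)/Y_{\tau_j^\pi}(\pi)\notin(1/2,2)$. Call $t\le T$ a *tick* if it is one of the $\tau^\pi_j$, if a new pair was played at time $t-1$, or if $t=\zeta$.

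**Lemma B.2.** *Almost surely, for large $T$ there are at most $C\log T$ ticks. If $t\le u\le T$ and there is no tick in $(t,u]$, then for all $\pi$,*
$$\varphi_u(\pi)\le17\max\{\varphi_t(\pi),T^{-2}\},\qquad\varphi_u(\pi)\ge\varphi_t(\pi)/17\ \text{ if }\varphi_t(\pi)>T^{-2}.\tag{8}$$

*Proof.* New pairs are played at most $|\mathcal E|(C_0\log T+1)$ times.

Fix $\pi$ and let $n_\pi=\max\{j:\tau_j^\pi\le T\}$. Put $b_0=3/\sqrt8>1$. We have $\sqrt x\le(1+x)/2$ for all $x>0$, and $b_0\sqrt x\le(1+x)/2$ for $x\notin(1/2,2)$. By optional sampling,
$$b_0^{\min(j,n_\pi)}\sqrt{Y_{\tau_j^\pi\wedge T}(\pi)}$$
is a supermartingale in $j$. Thus $\mathbb E\,b_0^{n_\pi}\le\sqrt2\,T^{K/2}$. Markov's inequality gives $n_\pi\le C\log T$ with probability at least $1-T^{-2}$. Borel–Cantelli proves the first claim.

If there is no tick in $(t,u]$, each $Y(\pi)$ changes by a factor of at most 4 between $t$ and $u$. So $Y(\pi)/\sum_{\pi'}Y(\pi')$ changes by a factor of at most 16. This ratio is within $|\Pi|T^{-4}$ of $\varphi(\pi)$, which gives (8) for large $T$. ∎

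Call a suboptimal pair at a transient state *deep*. Let $C_1=C_0(2/p_*)^{|\mathcal S|}$. Let $\sigma$ be the first time $t\ge\sqrt T$ at which every deep pair has count at least $C_1\log T$.

**Lemma B.3.** *Suppose that there are no deep pairs, or that $\pi_0$ has only one recurrent class. Almost surely, for large $T$ there are at most $C\log T$ mistakes in $[\sigma,T)$.*

*Proof.* We claim that from any time $t\in[\sigma,\zeta)$, with conditional probability at least a constant $\eta>0$, at most $|\mathcal S|$ mistakes are made before the next tick.

The claim implies the lemma. Split $[\sigma,\zeta)$ into stretches, each ending at the next tick or just after $|\mathcal S|+1$ mistakes, whichever comes first. Each stretch ends at a tick with conditional probability at least $\eta$. By (M) and Lemma B.2, there are $O(\log T)$ stretches.

*Step 1: a route to a tick.* Order the policies by decreasing $\varphi_t$, breaking ties in a fixed way. By Assumption 2.1, every recurrent class $R$ contains a decision state. Let $\pi_R$ be the first policy that differs from $\pi_0$ somewhere on $R$, and put $\rho_R=\varphi_t(\pi_R)$. Call $R$ *quiet* if $\rho_R\le T^{-2}$. Call a pair *admissible* if it is optimal, or if it equals $(s,\pi_R(s))$ for some class $R$ and some $s\in R$.

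Let $X$ be the set of states reachable from $S_t$ through admissible pairs. It contains at least one recurrent class, and it contains every class that it meets. We show that $X$ contains a quiet class or a state with a new admissible pair.

Suppose not. Let $\pi$ be the earliest of the policies $\pi_R$ with $R\subset X$. Let $s$ be a state of the corresponding class with $\pi(s)\ne\pi_0(s)$. On each class $R\subset X$, either $\pi$ agrees with $\pi_0$ or $\pi_R=\pi$. So all pairs of $\pi$ at recurrent states of $X$ are admissible. Also, $\pi_0$ reaches no new pair from $s$.

If there are no deep pairs, then $\pi=\pi_0$ at transient states. From $s$, the policy $\pi$ then plays only admissible pairs in $X$, and none of them is new.

If there is only one recurrent class, let $e$ be a pair that $\pi$ reaches from $s$. Let $e'$ be the last suboptimal pair on a path of $\pi$ from $s$ to $e$, possibly $e$ itself. If $e'$ is at a recurrent state, then $e$ is admissible and its state lies in $X$. If $e'$ is deep, then (R3) and $t\ge\sigma$ give
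$$N_t(e)\ge(p_*/2)^{|\mathcal S|}N_t(e')\ge C_0\log T.$$
Either way $e$ is not new.

Both cases contradict (7). Hence there is a path of admissible pairs from $S_t$, with distinct states, that ends by playing a new pair or on first reaching a quiet class. We choose it to play no pair in a quiet class.

*Step 2: following the route.* We count an earlier tick as a success, so (R1) and (8) may be used throughout. An optimal step of the path is followed with probability at least $p_*/2$.

Consider a suboptimal step $(s,\pi_R(s))$, with the process now at $s\in R$. It stays in $R$ until the next mistake. Consider the times $u$ from now on such that no mistake has been made since now and before $u$, and no tick lies in $(t,u]$. Let $U$ be the number of these times, and $U_s$ the number at which $S_u=s$.

Splitting into excursions from $s$ gives $\mathbb EU\le C\,\mathbb EU_s$, where $C$ bounds the mean return times of recurrent states under $\pi_0$. By (8),
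$$\mathbb P(\text{the next mistake is }(s,\pi_R(s))\text{ and precedes the tick})\ge\frac{\rho_R}{17}\,\mathbb EU_s,$$
$$\mathbb P(\text{some mistake precedes the tick})\le17|\Pi|\rho_R\,\mathbb EU.$$
The second probability is at most a constant times the first. A tick occurs by time $T$. So, with probability bounded below, either the tick or the desired mistake comes first. The desired transition then has probability at least $p_*$.

Playing a new pair produces a tick. In a quiet class, (8) bounds the probability of any mistake before the next tick by $17|\Pi|/T\le1/2$. The path has at most $|\mathcal S|$ steps, and multiplying these bounds proves the claim. ∎

**Proof of Theorem 3.1.** *(i)* There are no deep pairs, so Lemma B.3 gives $M_T\le M_{\lceil\sqrt T\rceil}+C\log T$ for all large $T$. Iterating gives the upper bound. The lower bound follows from (1).

*(ii)* Let $F_T$ be the number of times before $T$ spent at transient states. From a transient state, with conditional probability at least $p_*^{|\mathcal S|}$, the process makes a mistake or enters a recurrent class within $|\mathcal S|$ steps. A recurrent class can be left only by a mistake. So the number of entrances exceeds the number of mistakes by at most one. By (M), for large $T$,
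$$F_T\le C(M_T+\log T).\tag{9}$$

Let $q_t$ be the conditional probability of a mistake at time $t$. Fix $c$ such that $q_t\le t^{-c}$ for large $t$. Consider the times at which $S_t$ is transient and $F_t\le t^{c/2}$. At large times of this kind $q_t\le F_t^{-2}$, and the values of $F_t$ are distinct integers. By (L), only finitely many mistakes occur at these times. With (9), this shows that
$$M_t\ge t^{c/3}\text{ at every sufficiently late play of a deep pair.}\tag{10}$$
Deep pairs are played infinitely often by (1). This proves the first assertion.

Now suppose there is one recurrent class, and let $m(T)$ be the smallest count of a deep pair. By the definition of $\sigma$ and Lemma B.3,
$$m(T)\le\max\{m(\lceil\sqrt T\rceil),\,C_1\log T+1\}+C\log T.$$
Iterating gives $m(T)\le C_2\log T$ for large $T$. By (1), also $m(T)\ge c_2\log T$. With $a=c_2/(2C_2)$, some deep pair must therefore be played in $[T^a,T)$ for every large $T$. By (10), $M_T\ge T^{ac/3}$.

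*(iii)* If $D=1$, the only decision state is recurrent and (i) applies. Let $D\ge2$. Take $t\in[\sqrt T,\zeta)$ with $q_t>|\Pi|T^{-2}$. Some $\pi$ with $\pi(S_t)\ne\pi_0(S_t)$ has $\varphi_t(\pi)\ge q_t/|\Pi|$. By (R1), $\varphi_t(\pi_0)\ge q_t/|\Pi|$ too.

By (7), one of these two policies reaches a new pair from $S_t$ along a path with distinct states. This path contains at most $D$ decision states. By (8), a tick occurs in $(t,t+|\mathcal S|]$ with conditional probability at least $cq_t^D$.

Now (M) and Lemma B.2 give $\sum_{\sqrt T\le t<T}q_t^D\le C\log T$ for large $T$. Hölder's inequality and (M) bound the number of mistakes in $[\sqrt T,T)$ by $CT^{1-1/D}(\log T)^{1/D}$. At most $\lceil\sqrt T\rceil$ mistakes occur earlier. ∎

**Proof of Theorem 3.2.** *(i)* Suppose first that $\delta_t\le t^{-1/2}$ for all large $t$. Then Lemma 2.2 applies, so every pair is played infinitely often and $q_t\le t^{-c}$ for large $t$. The proof of (9) and (10) used nothing else about the algorithm, so the conclusion follows.

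Otherwise $\delta_T>T^{-1/2}$ for infinitely many $T$. From any state, a decision state is visited within $|\mathcal S|$ steps with probability at least $p_*^{|\mathcal S|}$. By (M), there are at least $cT$ such visits before $T$. Each is a mistake with conditional probability at least $\delta_T/2$. By (M) again, $M_T\ge c\sqrt T$ for infinitely many $T$.

*(ii)* Lemma 2.2 applies with $q_0=1-h$. Define $\zeta$ using only (R1) and (R2). Call a fresh draw at time $t$ *harmful* if its policy can reach from $S_t$ a state where it differs from $\pi_0$. Mistakes occur only while a harmful draw is in use.

By Lemma B.1, each harmful draw at a time $t\in[\sqrt T,\zeta)$ is of one of three kinds.

1. It lies outside the event in (R2). This has conditional probability at most $T^{-2}$.
2. Its policy can reach a new pair from $S_t$. Given such a draw, a new pair is played within $|\mathcal S|$ steps with probability at least $(hp_*)^{|\mathcal S|}$.
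3. The policy $\pi_0$ can reach a new pair from $S_t$. From any time with this property, conditioning before the draw, a new pair is played or $\zeta$ is reached within $|\mathcal S|$ steps with probability at least $((1-h)p_*/2)^{|\mathcal S|}$.

New pairs are played $O(\log T)$ times, so (M) bounds the number of draws of each kind by $O(\log T)$.

After each step the current draw is discarded with probability $1-h$. By (M), these harmful draws and the draw already in use at time $\lceil\sqrt T\rceil$ last $O(\log T)$ steps in total. Hence $M_T\le M_{\lceil\sqrt T\rceil}+C_h\log T$ for large $T$, and iteration finishes the proof. ∎

### C. Proof of Theorem 4.1

**Lemma C.1.** *Consider adapted events with positive conditional probabilities $q_n$. Let $K_n$ be the number that occur before trial $n$, and suppose $K_n\to\infty$. For constants $\kappa,b>0$, the following implications hold almost surely.*

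*(a) If $q_n=K_n^{-\kappa+o(1)}$, then $K_n=n^{1/(1+\kappa)+o(1)}$.*

*(b) If $q_n=\exp(-(b+o(1))K_n)$, then $K_n\sim(\log n)/b$.*

*Proof.* Let $n_k$ be the first $n$ with $K_n=k$. By (L), $\sum_{n<n_k}q_n\sim k$. For fixed $\delta\in(0,1)$, the trials with $(1-\delta)k\le K_n<k$ therefore contribute $(\delta+o(1))k$ to this sum. Hence
$$\frac{(\delta+o(1))k}{\max\{q_n:(1-\delta)k\le K_n<k\}}\le n_k\le\frac{(1+o(1))k}{\min_{n<n_k}q_n}.$$
In case (a) this gives $n_k=k^{1+\kappa+o(1)}$. In case (b), letting $\delta\to0$ gives $\log n_k\sim bk$. Invert these relations. ∎

We show by backward induction on the level that, for $e=(s,a)$,
$$N_t(e)\sim\frac{2\log N_t(s)}{\Delta_e^2}\ \text{ for leaves},\qquad\log N_t(e)\sim\frac{\log N_t(s)}{1+\kappa_e}\ \text{ otherwise}.\tag{11}$$
We have $N_t(o)\sim t/H$. For each successor $s'$ of a pair $e$ above level $H$, the tree structure gives $N_t(s')\sim p^0_e(s')N_t(e)$. So (11) implies the theorem.

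For optimal pairs, (11) follows from $N_t(s,\pi_0(s))\sim N_t(s)$. Let $e$ be suboptimal, so that $N_t(e)=o(N_t(s))$. Put $j=J_{\theta_0}(s)$ and $q_t(e)=P_t(\pi_\theta(s)=a)$.

Under $P_t$, the variables $J_\theta(s,a')$ for $a'\in\mathcal A(s)$ are independent, because they depend on disjoint subtrees. By Theorem 2.1 they converge in posterior probability to their true values.

Also, $J_\theta(s,\pi_0(s))$ is at least the value under $\theta$ of following $\pi_0$ to the end of the episode. By (6), all pairs that enter this value have counts at least $cN_t(s)$. Using Lemma 2.1, we obtain for each $\delta>0$ and large $t$
$$\tfrac12P_t(J_\theta(e)>j+\delta)\le q_t(e)\le P_t(J_\theta(e)\ge j-\delta)+\exp(-c_\delta N_t(s)).\tag{12}$$

If $e$ is a leaf, then $J_\theta(e)=r_e$. Gaussian tails and (12) give $q_t(e)=\exp(-(\Delta_e^2/2+o(1))N_t(e))$. Lemma C.1(b), applied to the successive visits to $s$, gives (11).

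Now let $e$ lie above level $H$. By induction, each leaf $\ell$ below $e$ has
$$N_t(\ell)\sim2\beta(e,\ell)\Delta_\ell^{-2}\log N_t(e).$$
Every other pair at or below $e$ has count at least $N_t(e)^c$. By Lemma 2.1, the posterior probability that such a pair deviates from the truth by a fixed amount is smaller than every power of $1/N_t(e)$. The leaf rewards have independent Gaussian posteriors whose means converge to the truth.

The posterior of this subtree therefore satisfies a large deviation principle with speed $\log N_t(e)$. Its rate function is
$$I(z)=\sum_\ell\beta(e,\ell)z_\ell^2/\Delta_\ell^2$$
at $\theta_0+z$, and is infinite elsewhere.

Let $g(z)=J_{\theta_0+z}(e)$ and $\kappa(x)=\min\{I(z):g(z)\ge x\}$. The function $g$ is a maximum of finitely many affine functions. It is unbounded above, because Assumption 4.1 places a leaf below $e$. So $0<\kappa(x)<\infty$ for $x>g(0)$. Scaling a minimizer and using convexity of $g$ gives, for $g(0)<x<x'$,
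$$\kappa(x)\le\kappa(x')\le\Big(\frac{x'-g(0)}{x-g(0)}\Big)^2\kappa(x).$$
Thus $\kappa$ is continuous at $j>g(0)$, and $\kappa(j)=\kappa_e$.

The contraction principle transfers a large deviation principle through a continuous map by minimizing the rate over preimages (Dembo and Zeitouni, 1998, Theorem 4.2.1). Apply it to $\theta\mapsto J_\theta(e)$ and let $\delta\to0$ in (12). This gives $q_t(e)=N_t(e)^{-\kappa_e+o(1)}$, and Lemma C.1(a) gives (11). ∎

### D. Proof of Theorem 5.1

*Step 1: reduction to four counts.* Give each state its own sequence of uniform variables, used to choose the actions at its successive visits. Choices at and below $v_k$ depend only on data from that subtree. Indexed by the visits to $v_k$, the subtree therefore evolves as Algorithm 1 on the two-level chain.

Let $X_k$ be the sampled value $J_\theta(v_k)$, in the units of Section 5. Raising the leaf reward by $z$ changes this value from 0 to $(z-1.01)_+$. By (3) and the argument in Appendix C, the posterior of $X_k$ after $\nu$ visits almost surely satisfies a large deviation principle with speed $\log\nu$. The rate is $\lambda(x)$ for $x>0$, zero at $x=0$, and infinite for $x<0$.

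Condition on all outcome sequences and on the uniform variables at levels 3 and 4. Fix a realization for which these principles, Lemma 2.1 and the laws of large numbers hold.

After $n$ episodes, let $x_k$ and $y_k$ be the counts of $m_k$ and $g_k$. The vector $(n,x_1,x_2,y_1,y_2)$ determines the posterior. It also determines the number of visits to $v_k$, which is
$$\nu_k=y_k+(\varepsilon+o(1))x_{3-k}.$$
So this vector is a Markov chain. Every action at $o$, $u_1$ and $u_2$ always has positive probability.

Fix $i\in\{1,2\}$ and let $j=3-i$. Define
$$\xi_i=\frac{1+B}{1+B+A_i},\qquad\omega_i=\frac{\xi_i}{1+B},\qquad\xi_j=1-A_j\xi_i,\qquad\omega_j=\xi_j-B\xi_i.$$
To three decimals, these numbers are as follows.

| $i$ | $\xi_i$ | $\omega_i$ | $\xi_j$ | $\omega_j$ |
|---|---|---|---|---|
| 1 | 0.557 | 0.369 | 0.304 | 0.019 |
| 2 | 0.547 | 0.362 | 0.343 | 0.064 |

Call a count vector *good* if $n\ge2$ and, for both $k$, the numbers $\log x_k/\log n$ and $\log y_k/\log n$ are within $0.005$ of $\xi_k$ and $\omega_k$.

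Along good vectors with $n\to\infty$, the table gives $\log\nu_i\sim\log y_i$ and $\log\nu_j\sim\log x_i$. The ratio of these two speeds eventually lies in $[1/2,2]$. All pairs outside the two chains have counts at least $n^c$, so their fixed deviations have posterior probability smaller than every power of $1/n$.

*Step 2: choice probabilities at good vectors.* Up to those negligible deviations, the sampled value of each stop action at $o$ and $u_k$ is 0. That of $g_k$ is $X_k-b$, and that of $m_k$ is
$$(1-\varepsilon)\big[(X_k-b)_+-a_k\big]+\varepsilon X_{3-k}.\tag{13}$$
Thus $g_k$ is chosen at $u_k$ with probability $\nu_k^{-B+o(1)}$.

We next find the smallest rate, in units of $\log\nu_k$, at which (13) is nonnegative. If $X_{3-k}=0$, it is $\lambda(b+a_k)=A_k$. A value $X_{3-k}=x>0$ contributes at least $\lambda(x)/2>1/4$. If $\lambda(x)\ge3$, this already exceeds $A_k$. Otherwise $x$ is bounded, and (13) requires $X_k\ge b+a_k-O(\varepsilon)$. The total is then at least $A_k+1/4-O(\varepsilon)$. So the minimum is $A_k$ for small $\varepsilon$.

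Conversely, let $X_k$ be slightly above $b+a_k$ and let $X_{3-k}$ be near 0. For small $\varepsilon$, the action $m_k$ then has positive value and $m_{3-k}$ has negative value, so $m_k$ is chosen.

These bounds apply along every subsequence on which the ratio of the speeds converges. Hence, uniformly over good vectors as $n\to\infty$, the choice probabilities are
$$q(m_i)=y_i^{-A_i+o(1)},\quad q(g_i)=y_i^{-B+o(1)},\quad q(m_j)=x_i^{-A_j+o(1)},\quad q(g_j)=x_i^{-B+o(1)}.\tag{14}$$

*Step 3: an auxiliary chain.* Define a second chain that uses the true probabilities at good vectors. At other vectors it uses
$$(y_i+3)^{-A_i},\qquad(y_i+3)^{-B},\qquad(x_i+3)^{-A_j},\qquad(x_i+3)^{-B}$$
for the four probabilities in (14).

In this chain $y_i\to\infty$ almost surely. Otherwise the vector would eventually never be good, and $m_i$ and $g_i$ would have fixed positive probabilities, which forces $y_i\to\infty$. Since $x_i\ge y_i$, (14) holds along almost every path of the auxiliary chain.

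Lemma C.1(a), applied to the visits to $u_i$, gives $y_i=x_i^{1/(1+B)+o(1)}$. Then $q(m_i)=x_i^{-A_i/(1+B)+o(1)}$. A second application gives $x_i=n^{\xi_i+o(1)}$ and $y_i=n^{\omega_i+o(1)}$.

By (L), $x_j=n^{\xi_j+o(1)}$. At the $l$th visit to $u_j$ we then have $q(g_j)=l^{-B\xi_i/\xi_j+o(1)}$, so (L) gives $y_j=n^{\omega_j+o(1)}$. In particular, the auxiliary chain is almost surely good from some episode on.

*Step 4: return to the algorithm.* There is therefore a finite initial path after which, with positive probability, the auxiliary chain stays good forever and has these four exponents. That initial path has positive probability for the true chain as well. The two chains have the same transition probabilities at good vectors. So the true chain has these exponents with positive probability. This holds for almost every conditioning in Step 1, and hence unconditionally.

An episode contains a mistake exactly when it starts with $m_1$ or $m_2$, and it contains at most four. Since $\xi_i>\xi_j$, on this event $M_T=T^{\xi_i+o(1)}$. The exponent $\xi_i$ equals $151/271$ for $i=1$ and $151/276$ for $i=2$. ∎
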